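\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\par\noindent\textbf{Proof:}}{ q.e.d.\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dt}{\,\mathrm{d}t}

\title{Index-independent Convergence of Direct Transcription on Staggered Meshes for Optimal Control Problems with Piecewise Smooth Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuenhofen's penalty-barrier finite element method allows a different mesh for each component of the solution. We show that this freedom stabilizes the method. On staggered meshes, a constraint residual of the size of the interpolation error forces bounded numerical solutions to be close to a bounded set in $H^d$, where $d$ is the polynomial degree.

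As a consequence, the discrete minimizers over a bounded set converge uniformly, controls included, to the set of true minimizers in that set. This holds for every fixed $d\geq1$, with no assumption on the index, on singular arcs, on convexity, on multipliers or on second-order conditions. We need smooth data, one piecewise smooth minimizer, an injectivity condition that slack variables can always provide, and a residual test with a sufficiently large constant to select the penalty parameter. If the junction times are unknown, finitely many movable points give convergence in $H^1\times L^2$. On a common mesh, one smooth problem defeats the method for every degree and all vanishing penalty and barrier parameters.

We also consider smooth linear differential-algebraic equations with variable coefficients that satisfy the injectivity condition and whose normal equations are smoothly solvable. For these, least squares on uniform staggered meshes has the full order $d$ on every interior subinterval, however large the index is.
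\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
Let $t_0<t_1<\dots<t_E$, $\Omega:=(t_0,t_E)$, $n_x:=n_y+n_z$ and $\cX:=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}$. For $x=(y,z)\in\cX$ we abbreviate $u:=(\dot y,z)$. We study the optimal control problem of \cite{N17},
\begin{subequations}\label{eq:OCP}
\begin{align}
\min_{x\in\cX}\quad & F(x):=\int_\Omega f\big(u(t),y(t),t\big)\dt\\
\text{s.t.}\quad & b\big(y(t_0),\dots,y(t_E)\big)=0,\\
& c\big(u(t),y(t),t\big)=0,\quad z(t)\geq0\quad\text{for almost every }t\in\Omega.
\end{align}
\end{subequations}
The differential-algebraic equation (DAE) $c=0$ may be over- or underdetermined, and it need not have an index. The squared constraint residual is
\[
r(x):=\|c(u,y,\cdot)\|_{L^2(\Omega)}^2+\big|b\big(y(t_0),\dots,y(t_E)\big)\big|^2 .
\]
We ask whether one transcription method of fixed degree can recover the solution itself, whatever the structure of the constraints is.

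\paragraph{Numerical solution of optimal control problems}
Convergence proofs for direct methods usually rest on the stability of the optimality system. The results for Gauss and Radau collocation in \cite{HLMRW,HHMR} treat explicit differential equations under strong convexity conditions. The analysis in \cite{MG} treats the implicit Euler method for index two under regularity and coercivity conditions. Singular arcs violate such conditions. Recent collocation methods for them add the singular-arc conditions for a prescribed control structure \cite{CA}.

\paragraph{Residual methods}
Neuenhofen \cite{N17} proposed to minimize
\begin{equation}\label{eq:PB}
F_{\omega,\tau}(x):=F(x)+\frac\omega2\|x\|_\cX^2+\frac{r(x)}{2\omega}-\tau\sum_{k=1}^{n_z}\int_\Omega\log z_k\dt
\end{equation}
over a finite-element space. He allowed one mesh per component in order to save unknowns. The bounds in \cite{N17} and in the later work with Kerrigan \cite{NK} concern $r(x_h)$ and the positive part of $F(x_h)-F(x^\star)$. Both can tend to zero while $x_h$ oscillates and $F(x_h)$ stays below the optimal value.

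Without cost and inequalities, the method becomes the least-squares method of Hanke, M\"arz and Tischendorf. For regular linear DAEs of index $\mu$ they prove the order $d-\mu+1$ on a common mesh \cite{HMT,HM}; see \cite{HMnl} for nonlinear equations. This order is positive only when $d\geq\mu$.

\paragraph{Scope of the paper}
We keep the functional \eqref{eq:PB} and shift the meshes against each other, so that only one component can jump at each node. Jumps then cannot cancel in the DAE. We prove the following.
\begin{enumerate}
\item Under the assumptions of Section~2, minimizers over a bounded set converge uniformly to the set of true minimizers, for every $d\geq1$ (Theorem~\ref{thm:main}). The essential assumptions are smooth data and one piecewise smooth minimizer. The parameter $\omega$ is selected by a residual test whose constant must be large enough.
\item On a common mesh this fails for every degree, however $\omega$ and $\tau$ tend to zero (Theorem~\ref{thm:fail}).
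\item For smooth linear DAEs that satisfy (L1) and (L2) of Section~5, the error on uniform staggered meshes is $\cO(h^d)$ away from the end-points, independently of the index (Theorem~\ref{thm:interior}).
\end{enumerate}
It is well known that compactness can be enforced by adding derivative bounds \cite{Kang}, regularization terms \cite{DMS} or jump penalties \cite{Burman}. Here the residual alone supplies it. A related effect is the dissipation of central schemes on overlapping cells \cite{LSTZ}. Our choice of $\omega$ is a version of Morozov's discrepancy principle \cite{EHN}. Backward differentiation formulas also have an index-independent order after an initial layer when the coefficients are constant, but they can diverge for variable coefficients \cite{BCP}.

\paragraph{Structure}
Section~2 states the assumptions and the method. Section~3 derives regularity from the residual. Section~4 proves convergence and Section~5 proves orders of convergence. Section~6 treats quadrature.

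\section{Parameters of the problem and the method}

We fix a degree $d\geq1$. The intervals $[t_{i-1},t_i]$ are called phases. Known junction times may be included among the $t_i$. We write $\|x\|_\infty$ for the essential supremum of the maximum norm of $(u,y)$.

\paragraph{Assumptions on the problem}
Choose $\delta>0$ and $x^\circ\in\cX$ such that $u^\circ$ is continuous on each closed phase. Define
\[
\cB:=\{x\in\cX\mid z\geq0,\ \|x-x^\circ\|_\infty\leq\delta\}.
\]
Small $\delta$ describes local minimization, and large $\delta$ describes global minimization under a bound. Let $\cM$ be the set of minimizers of \eqref{eq:OCP} within $\cB$, and let $F^\star$ be their cost. We assume:
\begin{enumerate}
\item[(A1)] The functions $f,b,c$ are of class $C^{2d}$.
\item[(A2)] There is $\kappa>0$ such that, for each $k=1,\dots,n_x$,
\[
|c(u+se_k,y,t)-c(u,y,t)|\geq\kappa|s|
\]
whenever $(u,y)$ and $(u+se_k,y)$ are within distance $\delta$ of $(u^\circ(t),y^\circ(t))$.
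\item[(A3)] Some $x^\star\in\cM$ has $\|x^\star-x^\circ\|_\infty<\delta$ and $u^\star\in C^d$ on each closed phase.
\end{enumerate}
Condition (A2) concerns one scalar variable at a time. For a linear DAE it says that no column of $\partial c/\partial u$ vanishes. It can always be arranged: if it fails for $u_k$, add a variable $z'\geq0$ and the equation $u_k+z'=a$, with a large constant $a$ and reference function $a-u_k^\circ$. The feasible points in $\cB$ correspond one-to-one, and (A2) now holds for both $u_k$ and $z'$.

The sign condition and its barrier may be dropped for any component of $z$ without changing the proofs.

\paragraph{Staggered meshes}
On each phase, component $k$ has its own mesh with intervals of length at most $h$. Fix $\sigma\in(0,1]$. We call the meshes \emph{staggered} if no two of them share a node in the interior of a phase, and every interval of their common refinement $\cT$ has length at least $\sigma h$. The \emph{uniform} staggered meshes on an interval $[a,a']$ give component $k$ the interior nodes
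\begin{equation}\label{eq:mesh}
a+\Big(j+\frac{k}{n_x+1}\Big)\frac{a'-a}{N},\qquad j=0,\dots,N-1 .
\end{equation}
Let $\cX_{h,d}$ consist of all $x\in\cX$ for which $u_k$ is a piecewise polynomial of degree at most $d-1$ on the $k$th mesh. Thus $y$ has degree $d$ and $z$ has degree $d-1$. These are the degrees of \cite{HM}; in \cite{N17} both have degree $d$.

\paragraph{Method-parameters}
We put $\tau:=h^{d+1}$. Let $x_{h,\omega}$ be any minimizer of $F_{\omega,\tau}$ on $\cX_{h,d}\cap\cB$. For small $h$ it exists, since this set is compact and nonempty and the functional is lower semicontinuous. The user provides a constant $R>0$. We try $\omega=h^d,\,h^d/2,\,h^d/4,\dots$ and stop at the first value $\omega_h$ for which $x_h:=x_{h,\omega_h}$ passes the test
\begin{equation}\label{eq:test}
r(x_h)\leq R\,h^{2d}.
\end{equation}
Below, $A\lesssim A'$ means $A\leq CA'$ with $C$ independent of $h$, $\omega$ and the discrete functions. Derivatives of piecewise smooth functions are taken on each interval separately.

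\section{Regularity from the residual}

In this section $I$ is an interval that lies in a phase and carries staggered meshes. The constants depend on $I$ only through $\sigma$ and a lower bound for its length.

\paragraph{Jumps and smoothing}
For an interior node $s$, let $[v]_s$ be the jump of $v$ at $s$, and set
\[
J_s(v):=\sum_{j=0}^{d-1}h^j\big|[v^{(j)}]_s\big| .
\]
Fix a smooth $\zeta$ that equals $0$ on $(-\infty,-1/4]$ and $1$ on $[1/4,\infty)$. Let $v$ be a piecewise polynomial of degree at most $d$, with pieces $v_-,v_+$ next to $s$. We define a smooth function $\tilde v$ by
\[
\tilde v(t):=v_-(t)+\zeta\Big(\frac{t-s}{\sigma h}\Big)\big(v_+(t)-v_-(t)\big)\quad\text{for }|t-s|\leq\sigma h/3,
\]
and $\tilde v:=v$ elsewhere. Taylor expansion of $v_+-v_-$ at $s$ gives, near $s$ and for each $j\geq0$,
\begin{equation}\label{eq:smooth}
\big|(v-\tilde v)^{(j)}\big|\lesssim h^{-j}\sum_{i=0}^dh^i\big|[v^{(i)}]_s\big| .
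\end{equation}
The sum equals $J_s(v)$ if $v$ has degree at most $d-1$. It equals $hJ_s(\dot v)$ if $v$ is continuous.

We also use the following inequality for $g\in C^M(T)$, $j<M$ and $0<\ell\leq|T|$:
\begin{equation}\label{eq:interp}
\|g^{(j)}\|_{L^\infty(T)}\lesssim\ell^{-j-1/2}\|g\|_{L^2(T)}+\ell^{M-j}\|g^{(M)}\|_{L^\infty(T)} .
\end{equation}
It follows by comparing $g$ with its Taylor polynomial on subintervals of length $\ell$.

\begin{lem}[No cancellation]\label{lem:jump}
Assume (A1) and (A2). Let $x\in\cX_{h,d}$ with $\|x-x^\circ\|_\infty\leq\delta$, and put $g:=c(u,y,\cdot)$. Then $J_s(u)\lesssim J_s(g)$ at every interior node $s$ of $I$.
\end{lem}
\begin{pf}
The node belongs to one mesh only, say the $k$th. Hence every $[u^{(j)}]_s$ is a multiple of $e_k$. Since $y$ is continuous, (A2) gives $\kappa|[u]_s|\leq|[g]_s|$.

Let $1\leq j<d$. The chain rule gives
\[
h^jg^{(j)}=c_u(u,y,t)\,h^ju^{(j)}+Q_j,
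\]
where $Q_j$ is a locally Lipschitz function of $t,h,y$ and of $h^iu^{(i)}$, $i<j$. All scaled derivatives $h^iu^{(i)}$ are bounded by Markov's inequality. So the jumps of $c_u$ and $Q_j$ are bounded by a multiple of $\sum_{i<j}h^i|[u^{(i)}]_s|$. Moreover (A2) implies $|c_ue_k|\geq\kappa$. Therefore
\[
h^j\big|[u^{(j)}]_s\big|\lesssim h^j\big|[g^{(j)}]_s\big|+\sum_{i<j}h^i\big|[u^{(i)}]_s\big| .
\]
Induction on $j$ finishes the proof.
\end{pf}

\paragraph{The regularity theorem}
The function $g$ is not a piecewise polynomial, so an inverse inequality does not bound its jumps. We use a bootstrap argument instead.

\begin{thm}[Regularity]\label{thm:reg}
Assume (A1) and (A2), and fix any $R>0$. For $h$ sufficiently small, every $x\in\cX_{h,d}$ with $\|x-x^\circ\|_\infty\leq\delta$ and $r(x)\leq Rh^{2d}$ satisfies
\[
\|\tilde u\|_{H^d(I)}\lesssim1,\qquad\|u-\tilde u\|_{L^2(I)}\lesssim h^d,\qquad\|u-\tilde u\|_{L^\infty(I)}\lesssim h^{d-1/2}.
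\]
\end{thm}
\begin{pf}
Put $J:=\max_sJ_s(u)$.

\emph{Step 1: $J$ is small.} Markov's inequality gives $|g^{(d)}|\lesssim h^{-d}$. Apply \eqref{eq:interp} on $T\in\cT$ with $M=d$ and $\ell=\sigma h^{1+\alpha}$, where $\alpha:=1/(4d)$. For $j<d$ we find
\[
h^j|g^{(j)}|\lesssim h^{d-1/2-\alpha(j+1/2)}+h^{\alpha(d-j)}\lesssim h^\alpha .
\]
Lemma~\ref{lem:jump} yields $J\lesssim h^\alpha$. In particular we may assume $J\leq1$.

\emph{Step 2: bootstrap.} Put $\lambda:=1+J^{1/d}/h$. Since $u^{(d)}=0$, \eqref{eq:smooth} gives $|\tilde u|\lesssim1$ and $|\tilde u^{(d)}|\lesssim Jh^{-d}\leq\lambda^d$. The Landau--Kolmogorov inequality on $I$ gives $|\tilde u^{(j)}|\lesssim\lambda^j$ for $j\leq d$. For these $j$ also $|(u-\tilde u)^{(j)}|\lesssim Jh^{-j}\leq\lambda^j$. Hence $|u^{(j)}|\lesssim\lambda^j$ for all $j$, and the chain rule gives
\[
h^{2d}|g^{(2d)}|\lesssim(h\lambda)^{2d}\lesssim h^{2d}+J^2 .
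\]
Now apply \eqref{eq:interp} with $M=2d$ and $\ell=\sigma h$, and then Lemma~\ref{lem:jump}. If $T_s$ is the union of the two intervals next to $s$, then
\begin{equation}\label{eq:boot}
J_s(u)\lesssim h^{-1/2}\|g\|_{L^2(T_s)}+h^{2d}+J^2 .
\end{equation}
Take the maximum over $s$. By Step~1 the term $J^2$ can be absorbed, so $J\lesssim h^{d-1/2}$. Thus $J^2\lesssim h^d$. Insert this into \eqref{eq:boot}, square, and sum over the $\cO(1/h)$ nodes:
\[
h\sum_sJ_s(u)^2\lesssim\|g\|_{L^2(I)}^2+h^{2d}\lesssim h^{2d}.
\]
The three assertions follow from \eqref{eq:smooth} with $j=0$ and $j=d$.
\end{pf}

\begin{cor}[Compactness]\label{cor:comp}
Assume (A1) and (A2). Every sequence $x_h\in\cX_{h,d}\cap\cB$ with $h\to0$ and $r(x_h)\in\cO(h^{2d})$ has a subsequence that converges in $\|\cdot\|_\infty$ to a feasible point of \eqref{eq:OCP} in $\cB$.
\end{cor}
\begin{pf}
On each phase $H^d$ embeds compactly into the continuous functions. By Theorem~\ref{thm:reg}, a subsequence of $u_h$ converges uniformly. Along a further subsequence $y_h(t_0)$ converges. The set $\cB$ is closed and $r$ is continuous on it.
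\end{pf}

The corollary applies to any output of a solver that lies in $\cB$ and passes \eqref{eq:test}, whether or not it is a minimizer.

\section{Convergence of the Finite Element Method}

\paragraph{General convergence result}
Besides the method of Section~2, the next theorem covers the formulation with a residual tolerance, as used in \cite{NieK}, and a case in which no test is needed.

\begin{thm}[Convergence]\label{thm:main}
Assume (A1)--(A3) and use staggered meshes with $h\to0$. There is $R_0$ such that the following holds for each $R>R_0$. Let $x_h$ be defined in one of three ways.
\begin{enumerate}[(i)]
\item By the method of Section~2. Put $\varepsilon_h:=h^{2d}/\omega_h$.
\item As a minimizer of $F$ on $\cX_{h,d}\cap\cB$ subject to \eqref{eq:test}. Put $\varepsilon_h:=h^d$.
\item As $x_{h,\omega}$ with $\omega=h^d$, provided that $F\geq F^\star-C\sqrt r$ on $\cB$ for some $C$. Put $\varepsilon_h:=h^d$.
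\end{enumerate}
Then $x_h$ is defined for all small $h$, and
\[
r(x_h)\lesssim h^{2d},\qquad F(x_h)-F^\star\lesssim\varepsilon_h\to0,\qquad\inf_{x\in\cM}\|x_h-x\|_\infty\to0 .
\]
In particular $F(x_h)\to F^\star$.
\end{thm}
\begin{pf}
Replace $u_k^\star$ by a Taylor polynomial of degree $d-1$ on each interval of the $k$th mesh. Add a sufficiently large multiple of $h^d$ to the $z$-components, and integrate the other components starting from $y^\star(t_0)$. For small $h$ this gives $\bar x_h\in\cX_{h,d}\cap\cB$ with
\[
\|\bar x_h-x^\star\|_\infty\lesssim h^d,\qquad\bar z_h\geq h^d,\qquad r(\bar x_h)\leq R_0h^{2d},
\]
which defines $R_0$. The barrier term is at most $C\tau|\log h|$ at $\bar x_h$, and it is at least $-C\tau$ on $\cB$. Comparison with $\bar x_h$ therefore gives, for $\omega\leq h^d$,
\begin{equation}\label{eq:basic}
F(x_{h,\omega})-F^\star+\frac{r(x_{h,\omega})}{2\omega}\leq\frac{R_0h^{2d}}{2\omega}+Ch^d .
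\end{equation}

Consider (i). Fix $\beta>0$. For small $h$ the list of trial values contains an $\omega$ with $\beta/2\leq h^{2d}/\omega<\beta$. Since $F$ is bounded on $\cB$, \eqref{eq:basic} gives $r(x_{h,\omega})\leq C_\beta h^{2d}$ for these values. Corollary~\ref{cor:comp} now implies $\liminf F(x_{h,\omega})\geq F^\star$. Using \eqref{eq:basic} a second time, we find
\[
r(x_{h,\omega})\leq R_0h^{2d}+o(\omega)=\big(R_0+o(1)\big)h^{2d}.
\]
So this $\omega$ passes the test for small $h$. Hence the method stops, with $\varepsilon_h<\beta$. As $\beta$ was arbitrary, $\varepsilon_h\to0$. The bound on $F(x_h)$ follows from \eqref{eq:basic} and $h^d\leq\varepsilon_h$.

In case (ii) the point $\bar x_h$ is admissible, so $F(x_h)-F^\star\lesssim h^d$. In case (iii) put $\varrho:=h^{-d}\sqrt{r(x_h)}$. Then \eqref{eq:basic} gives $\varrho^2\lesssim1+\varrho$ and $F(x_h)-F^\star\lesssim h^d$.

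In all cases Corollary~\ref{cor:comp} applies to every subsequence. Each limit is feasible, lies in $\cB$ and has cost at most $F^\star$. So it belongs to $\cM$.
\end{pf}

An example is the singular problem of Aly and Chan \cite{AC}, which is cited in \cite{N17} for the divergence of collocation:
\[
\min\ \frac12\int_0^{\pi/2}(y_2^2-y_1^2)\dt,\quad\dot y_1=y_2,\quad\dot y_2=z_1-1,\quad z_1+z_2=2,\quad y(0)=(0,1).
\]
A feasible $y_1=\sin t+v$ has cost $\frac12\int(\dot v^2-v^2)\dt$, with $v(0)=\dot v(0)=0$. By Wirtinger's inequality $v=0$ is the only minimizer. With $x^\circ=0$ and $\delta=3$, the theorem gives uniform convergence of the control for every $d\geq1$.

\paragraph{Unknown junction times}
Junction times can be made variables of the discrete problem, as in \cite{Nita}. For $d=1$ one can instead keep the meshes fixed and use
\[
r_1(x):=\|c(u,y,\cdot)\|_{L^1(\Omega)}+\big|b\big(y(t_0),\dots,y(t_E)\big)\big| .
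\]

\begin{thm}[Unknown junctions]\label{thm:junction}
Assume (A1), (A2), and that some $x^\star\in\cM$ has $\|x^\star-x^\circ\|_\infty<\delta$.
\begin{enumerate}[(a)]
\item Suppose that $u^\star$ is $C^d$ on the closed intervals obtained by dividing the phases at no more than $S$ unknown points. Minimize also over all such divisions, using \eqref{eq:mesh} on each interval and $h:=|\Omega|/N$. Allow an error $h^d$ in each minimal value. Then Theorem~\ref{thm:main} holds with the distance to $\cM$ measured in $\cX$.
\item Suppose only that $u^\star$ has bounded variation. Use fixed staggered meshes, and let $x_h$ minimize $F$ on $\cX_{h,1}\cap\cB$ subject to $r_1\leq Rh$. If $R$ is sufficiently large, then the total variation of $u_h$ is bounded and $\inf_{x\in\cM}\|x_h-x\|_\cX\to0$.
\end{enumerate}
\end{thm}
\begin{pf}
(a) Construct $\bar x_h$ on the division that belongs to $x^\star$. Then \eqref{eq:basic} is unchanged, and it remains to replace Corollary~\ref{cor:comp}. Along a subsequence the division points converge. On intervals with positive limiting length, Theorem~\ref{thm:reg} holds with uniform constants. So a further subsequence of $u_h$ converges locally uniformly away from the limiting points. As $u_h$ is bounded, it converges in $L^2$. Finally, $\cB$ is closed in $\cX$, and $F$ and $r$ are continuous on it in this norm.

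(b) Averaging $u_k^\star$ over the intervals of the $k$th mesh changes it by $\cO(h)$ in $L^1$. For small $h$ this gives a point of $\cB$ with $r_1\lesssim h$ and cost $F^\star+\cO(h)$. For any admissible $x$, the function $g=c(u,y,\cdot)$ is uniformly Lipschitz on each $T\in\cT$. Hence at nodes inside a phase
\[
\kappa|[u]_s|\leq|[g]_s|\lesssim h^{-1}\|g\|_{L^1(T_s)}+h .
\]
Summation bounds the total variation. Helly's theorem gives compactness in $\cX$, and the limits lie in $\cM$ as before.
\end{pf}

\paragraph{Failure on a common mesh}
Let $\phi(s):=\exp(-1/s^2)$ and $\phi(0):=0$. Consider
\begin{equation}\label{eq:counter}
\begin{gathered}
\min\ \int_0^1\big((y_2-e^t)^2-\dot y_1^2\big)\dt,\\
\dot y_1=z_1-1,\quad z_1+z_2=2,\quad\phi(y_1)=0,\quad\dot y_2=y_2,\quad z\geq0 .
\end{gathered}
\end{equation}
The only minimizer is $x^\star=(0,e^t,1,1)$, with $F^\star=0$. For $x^\circ=0$ and $\delta=4$, (A1)--(A3) hold for every $d$.

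\begin{thm}[Failure without staggering]\label{thm:fail}
Discretize \eqref{eq:counter} on one uniform mesh, with $y$ of any fixed degree $d\geq1$ and $z$ of degree $d-1$ or $d$. Let $h,\omega,\tau\to0$ in any way. Then minimizers $x_h$ of $F_{\omega,\tau}$ over the discrete functions in $\cB$ do not converge to $x^\star$ in $\cX$.
\end{thm}
\begin{pf}
Suppose that they do. Replacing the component $y_2$ of $x_h$ by $(1-s)y_2$, $s\in[0,1]$, cannot decrease $F_{\omega,\tau}$. With $p:=\dot y_2-y_2$, differentiation at $s=0$ gives
\[
\omega^{-1}\|p\|_{L^2}^2\leq2\|y_2-e^t\|_{L^2}\|y_2\|_{L^2}\to0 .
\]
On each interval $y_2=-\sum_{j=0}^dp^{(j)}$, so $\|y_2\|_{L^2}\lesssim h^{-d}\|p\|_{L^2}$. Hence $h^{2d}/\omega\to0$.

Now take a sawtooth $y_1$ with slopes $\pm1/2$ and height at most $h$. Put $z_1=1+\dot y_1$ and $z_2=1-\dot y_1$, and let $y_2$ interpolate $e^t$. This point has $r\lesssim h^{2d}$, so its value of $F_{\omega,\tau}$ tends to $-1/4$. But $x_h\to x^\star$ implies $\liminf F_{\omega,\tau}(x_h)\geq0$, a contradiction.
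\end{pf}

For a given $d$ the same failure occurs with linear constraints. Replace $\phi(y_1)=0$ by $\dot v_j=v_{j-1}$ for $1\leq j<d$ and $v_{d-1}=0$, where $v_0:=y_1$. Take the sawtooth and its successive periodic primitives $v_j$ with mean zero. Then $v_j$ has degree $j+1$ and size $\cO(h^{j+1})$, so again $r\lesssim h^{2d}$.

\section{Order of convergence}

We write $H^{-k}(U)$ for the dual of $H_0^k(U)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ product. We use the usual interpolation inequalities between Sobolev norms.

\paragraph{Order on the whole interval}
Stability in a norm of any negative order gives a positive order of convergence for every degree.

\begin{thm}[Order under weak stability]\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, suppose that for some $k\in\N_0$ and $\theta\in(0,1]$
\[
\|(u,y)-(u^\star,y^\star)\|_{H^{-k}(\Omega)}\lesssim\Big(\max\{F(x)-F^\star,0\}+\sqrt{r(x)}\Big)^\theta\quad\forall x\in\cB .
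\]
Then $\|x_h-x^\star\|_\cX\lesssim\varepsilon_h^{\theta d/(d+k)}$.
\end{thm}
\begin{pf}
On each phase, $v:=\tilde u_h-u^\star$ is bounded in $H^d$ and satisfies $\|v\|_{H^{-k}}\lesssim\varepsilon_h^\theta$. Interpolation gives $\|v\|_{L^2}\lesssim\varepsilon_h^{\theta d/(d+k)}$. Add $\|u_h-\tilde u_h\|_{L^2}\lesssim h^d$. For $y_h-y^\star$ use $\|y\|_{H^1}\lesssim\|\dot y\|_{L^2}+\|y\|_{H^{-k}}$.
\end{pf}

\paragraph{Full order for linear equations}
For the rest of this section there is one phase, no cost and no sign condition. The constraints are
\[
Lx:=D(t)u+G(t)y=q(t),\qquad Bx=q_0,
\]
where $B$ depends linearly on $y(t_0),y(t_E)$. We suppose that $D$, $G$ and a solution $x^\star$ are $C^\infty$ on $\overline\Omega$, and we assume:
\begin{enumerate}
\item[(L1)] No column of $D(t)$ vanishes for any $t\in\overline\Omega$. This is (A2).
\item[(L2)] For each $g\in C_c^\infty(\Omega)^{n_x}$ there is $\psi\in C^\infty(\overline\Omega)^{n_x}$ with
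\[
\langle L\psi,Lv\rangle+B\psi\cdot Bv=\langle g,v\rangle\quad\forall v\in\cX .
\]
\end{enumerate}
Condition (L2) does not restrict the index. Suppose that $(L,B)$ has an inverse of the form
\begin{equation}\label{eq:inverse}
(p,\nu)\mapsto\Phi(t)\nu+\int_{t_0}^t\Psi(t,s)p(s)\,\mathrm{d}s+\sum_{j<\mu}\Phi_j(t)p^{(j)}(t)
\end{equation}
with smooth coefficients, which is a left inverse on $\cX$ and a right inverse on smooth data. This is the known form for regular DAEs of index $\mu$ with smooth decoupling and initial conditions on the dynamical part \cite[Section~3.2]{HM}. Integration by parts gives $\langle g,v\rangle=\langle p_g,Lv\rangle+\nu_g\cdot Bv$ with smooth $p_g$. Applying \eqref{eq:inverse} to $(p_g,\nu_g)$ gives $\psi$.

If in addition the coefficient matrix of $\dot y$ has full column rank, then \eqref{eq:inverse} gives the hypothesis of Theorem~\ref{thm:rate} with $k=\mu-1$ and $\theta=1$. In case (iii) the order on $\Omega$ is then at least $d^2/(d+\mu-1)$, which exceeds $d-\mu+1$ for $\mu\geq2$. In the interior nothing is lost.

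\begin{thm}[No order reduction]\label{thm:interior}
Assume (L1) and (L2). Let $d\geq1$, and let $x_h$ minimize $r$ on $\cX_{h,d}$ for the meshes \eqref{eq:mesh} with $h=|\Omega|/N$. Then for every interval $U\Subset\Omega$
\[
\|(u_h,y_h)-(u^\star,y^\star)\|_{L^\infty(U)}\in\cO(h^d).
\]
\end{thm}

The proof follows the plan of the interior estimates of Nitsche and Schatz \cite{NS}. Their argument needs ellipticity, which $L$ lacks. We replace it by three lemmas.

We first simplify the notation. Let $w$ consist of $y$ and a primitive of $z$, so that $\dot w=u$. Padding $G$ with zero columns, we write $L=D\partial+G$ as an operator on $w$. Fix an open interval $U_0\Subset\Omega$ that contains the closure of the interval in the theorem. Extend $D,G$ from $U_0$ to $\R$, smoothly, constant near $\pm\infty$, and preserving (L1). Extend $w^\star$ from $U_0$ to a function in $C_c^\infty(\R)$. Continue the meshes $h$-periodically. Let $\cW_h$ be the space of continuous piecewise polynomials of degree at most $d$ on these meshes, and let $\Pi_h$ be Lagrange interpolation into $\cW_h$.

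\begin{lem}[Local regularity]\label{lem:local}
Let $m\in\N_0$, and let $U\Subset U'$ be open intervals or $U=U'=\R$. For small $h$ and $\varphi\in\cW_h\cap H^1(U')$,
\begin{multline*}
\sum_{j=0}^dh^{j-1}\|(\varphi-\tilde\varphi)^{(j)}\|_{L^2(U)}+h^{1/2}\|\varphi-\tilde\varphi\|_{W^{1,\infty}(U)}+h^d\|\tilde\varphi\|_{H^{d+1}(U)}\\
\lesssim\|L\varphi\|_{L^2(U')}+h^d\|\varphi\|_{H^{-m}(U')} .
\end{multline*}
\end{lem}
\begin{pf}
We work on $\R$, or on an interval between $U$ and $U'$ that ends at midpoints of intervals of $\cT$. Put $\Lambda^2:=h\sum_sJ_s(\dot\varphi)^2$. By \eqref{eq:smooth}, the first two terms on the left and $h^d\|\tilde\varphi^{(d+1)}\|_{L^2}$ are $\lesssim\Lambda$. Consequently
\begin{equation}\label{eq:loc}
\|\tilde\varphi\|_{H^{d+1}}+\sum_{j\leq d}\|\varphi^{(j)}\|_{L^2}\lesssim h^{-d}\Lambda+\|\varphi\|_{H^{-m}} .
\end{equation}
By homogeneity, Lemma~\ref{lem:jump} gives $J_s(\dot\varphi)\lesssim J_s(L\varphi)$. Apply \eqref{eq:interp} with $M=d+1$ and $\ell=\sigma h/2$. Since $\varphi^{(d+1)}=0$, we have $\|(L\varphi)^{(d+1)}\|_{L^\infty(T)}\lesssim h^{-1/2}\|\varphi\|_{H^d(T)}$. Therefore
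\[
\Lambda\lesssim\|L\varphi\|_{L^2}+h^{d+1}\sum_{j\leq d}\|\varphi^{(j)}\|_{L^2}\lesssim\|L\varphi\|_{L^2}+h\Lambda+h^{d+1}\|\varphi\|_{H^{-m}} .
\]
Absorb $h\Lambda$ and use \eqref{eq:loc}.
\end{pf}

\paragraph{A stable projection}
Let $K$ be the Fourier projection onto the frequencies $|\xi|\leq1/h$. The next lemma gives an accurate discrete function that almost satisfies the Galerkin equations. All its norms are taken on $\R$.

\begin{lem}\label{lem:proj}
For small $h$ there is $\hat w\in\cW_h\cap H^1$ such that $\hat e:=\hat w-w^\star$ satisfies
\[
\langle L\hat e,L\psi\rangle=-\langle K\hat e,\psi\rangle_{H^1}\quad\forall\psi\in\cW_h\cap H^1
\]
and, for each fixed $j\in\N$ and $\gamma>0$,
\[
\|\hat e\|_{H^1}+\|\hat e\|_{W^{1,\infty}}\lesssim h^d,\qquad\|\hat e\|_{H^{1-d}}\lesssim h^{2d},\qquad\|K\hat e\|_{H^j}\lesssim h^{2d-\gamma}.
\]
\end{lem}
\begin{pf}
The form $a(v,\psi):=\langle Lv,L\psi\rangle+\langle Kv,\psi\rangle_{H^1}$ is uniformly bounded on $H^1$. It is uniformly coercive on $\cW_h\cap H^1$, because Lemma~\ref{lem:local} gives
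\[
\|(1-K)\varphi\|_{H^1}\lesssim\|\varphi-\tilde\varphi\|_{H^1}+h^d\|\tilde\varphi\|_{H^{d+1}}\lesssim\|L\varphi\|_{L^2}+h^d\|\varphi\|_{L^2}.
\]
Let $\hat w$ be the Galerkin projection of $w^\star$ for $a$. Then $\|\hat e\|_{H^1}\lesssim h^d$.

The difference quotient $\partial_hv:=(v(\cdot+h)-v)/h$ and its adjoint preserve $\cW_h$ and commute with $K$ and $\Pi_h$. The discrete Leibniz rule and Galerkin orthogonality give
\[
|a(\partial_h^j\hat e,\psi)|\lesssim\sum_{i<j}\|\partial_h^i\hat e\|_{H^1}\|\psi\|_{H^1}\quad\forall\psi\in\cW_h\cap H^1 .
\]
Put $v:=\hat w-\Pi_hw^\star$ and test with $\psi=\partial_h^jv$. Since $\|(1-\Pi_h)\partial_h^jw^\star\|_{H^1}\lesssim h^d$, induction gives $\|\partial_h^jv\|_{H^1}+\|\partial_h^j\hat e\|_{H^1}\lesssim h^d$ for every $j$.

This has two consequences. First, telescoping over the translates of an interval $T$ of length $h$ gives
\[
\|v\|_{H^1(T)}^2\leq2h\|v\|_{H^1}\|\partial_hv\|_{H^1}\lesssim h^{2d+1}.
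\]
An inverse inequality yields the $W^{1,\infty}$ bound. Second, the symbol of $\partial_h$ has modulus at least $|\xi|/2$ for $|\xi|\leq1/h$. Hence $\|K\hat e\|_{H^j}\lesssim h^d$ for every $j$.

For $g\in H^{d-1}$ solve the elliptic system $(L^*L+1-\partial^2)\psi=g$. Then $\|\psi\|_{H^{d+1}}\lesssim\|g\|_{H^{d-1}}$, and
\[
|\langle g,\hat e\rangle|=\big|a(\hat e,\psi-\Pi_h\psi)+\langle\hat e,(1-K)\psi\rangle_{H^1}\big|\lesssim h^{2d}\|g\|_{H^{d-1}} .
\]
This is the $H^{1-d}$ bound, which also holds for $K\hat e$. Interpolating it with $\|K\hat e\|_{H^{j'}}\lesssim h^d$ for large $j'$ gives the last assertion.
\end{pf}

\paragraph{A cut-off adapted to the equation}
Multiplication by a cut-off function $\chi$ produces the commutator $\dot\chi D\varphi$. For a high index, this term is not controlled by $L\varphi$. We correct $\chi$ by an operator of lower order. The elimination used below is a form of Silverman's structure algorithm \cite{Silverman}.

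We use the standard pseudodifferential calculus \cite[Section~18.1]{Hor}. A formal series $\sum_ja_j(t)\partial^{-j}$, with smooth coefficients supported in a fixed compact subset of $U'$, is realized by an operator with symbol expansion $\sum_ja_j(t)(\mathrm{i}\xi)^{-j}$ and with kernel compactly supported in $U'\times U'$. Products follow the Leibniz rule up to smoothing operators. Such an operator of order $-j$ maps $H^s(U')$ to $H^{s+j}(\R)$.

\begin{lem}\label{lem:cut}
Let $U\Subset U'$ be bounded open intervals and $m\in\N$. There are $\chi\in C_c^\infty(U')$ with $0\leq\chi\leq1$ and $\chi=1$ on $U$, operators $P,Q$ of order $-1$, and an operator $Z$ of order $-m$, such that
\[
L(\chi+P)=(\chi+Q)L+Z .
\]
Their kernels are compactly supported in $U'\times U'$.
\end{lem}
\begin{pf}
Consider matrices of formal series of order at most zero on an interval. A square one is invertible if its leading coefficient is. Given any such matrix, pass to a subinterval on which the leading coefficient has constant rank. Smooth invertible factors bring this coefficient to $\operatorname{diag}(I,0)$. Block elimination then brings the matrix to $\operatorname{diag}(I,\partial^{-1}Y)$, with $Y$ of order at most zero. Conjugation with $\partial$ preserves order and invertibility, so we can repeat this with $Y$.

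Starting from $\partial^{-1}L$, after $m$ steps we have on a subinterval
\[
L=\partial A\,\Delta\,V,\qquad\Delta=\operatorname{diag}\big(I,\partial^{-1}I,\dots,\partial^{1-m}I,\partial^{-m}Y\big).
\]
Here $A$ and $V$ are invertible of order zero, $\partial A$ denotes the operator product, and blocks may be empty. Choose such a subinterval in each of the two components of $U'\setminus\overline U$. Choose $\chi$ so that $\dot\chi$ is supported in them.

Put $\chi_1:=\operatorname{diag}(\partial^{-j}\chi\partial^jI)_{j=0,\dots,m}$, with the row blocks of $\Delta$. Then $\Delta\chi-\chi_1\Delta$ has order at most $-m-1$. Define
\[
P:=V^{-1}\chi V-\chi,\qquad Q:=(\partial A)\chi_1(\partial A)^{-1}-\chi .
\]
The asserted identity holds formally, with a remainder of order at most $-m$. Since $\chi$ is scalar, $P$ and $Q$ have order at most $-1$. Their coefficients vanish where $\chi$ is locally constant. Extend them by zero and realize them as operators.
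\end{pf}

\paragraph{Proof of the interior estimate}
We now prove Theorem~\ref{thm:interior}.
\medskip
\begin{pf}
\emph{Step 1: a negative norm.} Comparison with an interpolant gives $r(x_h)\lesssim h^{2d}$. For $g$ and $\psi$ as in (L2), Galerkin orthogonality allows us to subtract an interpolant from $\psi$. This gives $|\langle g,x_h-x^\star\rangle|\leq C_gh^{2d}$. Apply the uniform boundedness principle on the Fr\'echet space of smooth functions supported in $\overline{U_0}$. It yields an integer $m\geq d$ with $\|x_h-x^\star\|_{H^{-m}(U_0)}\lesssim h^{2d}$.

Choose the primitive of $z_h$ so that its error is orthogonal to a fixed test function in $U_0$ of integral one. Then $w_h-w^\star$ satisfies the same bound. On $U_0$ put $\varphi:=w_h-\hat w$. By Lemma~\ref{lem:proj},
\begin{equation}\label{eq:start}
\|\varphi\|_{H^{-m}(U_0)}\lesssim h^{2d},\qquad\|L\varphi\|_{L^2(U_0)}\lesssim h^d,
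\end{equation}
and for all $\psi\in\cW_h$ supported in $U_0$
\begin{equation}\label{eq:gal}
\langle L\varphi,L\psi\rangle=\langle K\hat e,\psi\rangle_{H^1}.
\end{equation}

\emph{Step 2: a local energy estimate.} Let $U\Subset U'\Subset U''\subset U_0$. Fix $0<\gamma\leq1/(m+d)$ and put
\[
s:=h^\gamma,\qquad\eta:=h^{2d-\gamma},\qquad E:=\|L\varphi\|_{L^2(U'')}+\eta .
\]
Take $\chi,P,Q,Z$ from Lemma~\ref{lem:cut}, and let $\psi:=\Pi_h(\chi+P)\varphi$. For small $h$ it is supported in $U'$. We bound the interpolation errors of $\chi\varphi$, $P(\varphi-\tilde\varphi)$ and $P\tilde\varphi$ separately. Using $\varphi^{(d+1)}=0$ and Lemma~\ref{lem:local}, with all norms on $U'$, we get
\begin{align*}
\|\psi-(\chi+P)\varphi\|_{H^1}&\lesssim h^d\sum_{j\leq d}\|\varphi^{(j)}\|_{L^2}+h\|\varphi-\tilde\varphi\|_{H^1}+h^d\|\tilde\varphi\|_{H^d}\\
&\lesssim hE+h^d\|\tilde\varphi\|_{H^d}\lesssim E .
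\end{align*}
By \eqref{eq:start} and Lemma~\ref{lem:local} we have $\|\tilde\varphi\|_{H^{-m}}\lesssim\eta+hE$ and $\|L\varphi\|_{H^{-m-1}}\lesssim\eta$. Since $h^ds^{-m-d}\leq1$, interpolation gives
\begin{align*}
h^d\|\tilde\varphi\|_{H^d}&\lesssim sh^d\|\tilde\varphi\|_{H^{d+1}}+s^{-m-d}h^d\|\tilde\varphi\|_{H^{-m}}\lesssim sE+\eta,\\
\|L\varphi\|_{H^{-1}}&\lesssim s\|L\varphi\|_{L^2}+s^{-m}\|L\varphi\|_{H^{-m-1}}\lesssim sE+s^{-m}\eta .
\end{align*}
The second line bounds $\|QL\varphi\|_{L^2}$, and $\|Z\varphi\|_{L^2}\lesssim\eta$. Lemma~\ref{lem:cut} therefore yields
\[
\|L\psi-\chi L\varphi\|_{L^2}\lesssim sE+s^{-m}\eta .
\]
The right-hand side of \eqref{eq:gal} is bounded by $\|K\hat e\|_{H^{m+2}(\R)}\|\psi\|_{H^{-m}(\R)}\lesssim\eta E$. Together,
\[
\|L\varphi\|_{L^2(U)}^2\leq\langle L\varphi,\chi L\varphi\rangle\lesssim sE^2+s^{-m}\eta E .
\]
Young's inequality turns this into
\begin{equation}\label{eq:cacc}
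\|L\varphi\|_{L^2(U)}\lesssim h^{\gamma/2}\|L\varphi\|_{L^2(U'')}+h^{2d-(m+2)\gamma}.
\end{equation}

\emph{Step 3: iteration.} Apply \eqref{eq:cacc} on $\lceil2d/\gamma\rceil$ nested intervals, starting from \eqref{eq:start}. Since $\gamma$ can be arbitrarily small, $\|L\varphi\|_{L^2(U)}\lesssim h^{2d-\epsilon}$ for every $\epsilon>0$ and every $U\Subset U_0$. Lemma~\ref{lem:local} gives, on every such $U$,
\[
\|\varphi-\tilde\varphi\|_{W^{1,\infty}}\lesssim h^{2d-1/2-\epsilon},\qquad\|\tilde\varphi\|_{H^{d+1}}\lesssim h^{d-\epsilon},\qquad\|\tilde\varphi\|_{H^{-m}}\lesssim h^{2d-\epsilon}.
\]
Interpolate the last two bounds, with $\vartheta:=(d-3/4)/(d+1+m)>0$:
\[
\|\tilde\varphi\|_{W^{1,\infty}}\lesssim\|\tilde\varphi\|_{H^{7/4}}\lesssim h^{d+d\vartheta-\epsilon}.
\]
Choose $\epsilon\leq\min\{d\vartheta,1/2\}$. Then $\|\varphi\|_{W^{1,\infty}(U)}\lesssim h^d$. Since $w_h-w^\star=\varphi+\hat e$, Lemma~\ref{lem:proj} completes the proof.
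\end{pf}

\section{Implementation}

\paragraph{Quadrature}
So far the integrals were exact. Following \cite{N17}, we now use a Gauss--Legendre rule on the common refinement $\cT$, here with $2d$ points per interval. We use it for every integral in \eqref{eq:PB} and \eqref{eq:test}. We also impose the inequalities that define $\cB$ only at the quadrature points. The result is a finite non-linear program.

\begin{thm}[Fully discrete method]\label{thm:quad}
Assume (A1)--(A3) and one of the following conditions.
\begin{enumerate}[(a)]
\item (A2) already holds for those rows of $c$ that are affine in $(u,y)$ and independent of $t$.
\item (A2) holds for some radius $\delta_0$, and $\delta$ is sufficiently small.
\end{enumerate}
Then cases (i) and (ii) of Theorem~\ref{thm:main} hold for the fully discrete method, with $r$ and $F(x_h)$ evaluated by quadrature.
\end{thm}
\begin{pf}
Since $2d\geq d+1$, the bounds at the quadrature points imply $\|x-x^\circ\|_\infty\leq C\delta+o(1)$. In both cases (A2) is valid in this larger region.

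Interpolation at the $2d$ points shows that \eqref{eq:interp}, with $M=2d$ and $\ell=\sigma h$, remains true when $\|g\|_{L^2(T)}$ is replaced by its quadrature value. So only Step~1 of Theorem~\ref{thm:reg} needs attention. In case (a) use only the affine rows. Then $g^{(2d)}=0$, the term $J^2$ does not occur in \eqref{eq:boot}, and Step~1 is not needed. In case (b), Markov's inequality applied to $u-u^\circ(s)$ gives $J\leq C\delta+o(1)$. The constant in \eqref{eq:boot} does not depend on $R$ or on small $\delta$, so $J^2$ can be absorbed.

This proves Theorem~\ref{thm:reg} with quadrature. The uniform limits in Corollary~\ref{cor:comp} are continuous on each phase and satisfy the constraints, since the quadrature points become dense. The quadrature values of $F$ converge along these sequences. At $\bar x_h$ the quadrature value of $F$ is $F^\star+\cO(h^d)$, and the other estimates for $\bar x_h$ hold pointwise. Hence the proof of Theorem~\ref{thm:main} applies.
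\end{pf}

Condition (a) can always be arranged with the slack variables of Section~2.

\paragraph{Size and sparsity}
The meshes \eqref{eq:mesh} have $N+1$ intervals per component, so the number of unknowns is essentially that of a common mesh. The number of quadrature intervals per phase grows from $N$ to $n_xN+1$. If the unknowns are ordered in time, the integral terms have banded derivative matrices.

\section{Conclusion}

Staggered meshes turn the constraint residual into a bound on the smoothness of the numerical solution. For problems with smooth data and a piecewise smooth minimizer, this gives convergence of the states and controls at every fixed degree, without an index or a second-order condition. For linear DAEs satisfying (L1) and (L2), it gives the full order in the interior.

Three questions remain. First, the threshold $R_0$ depends on the smoothness of the unknown solution, and we give no rule for finding it. Second, optimality of the limits requires nearly global minimization over $\cB$; for other solver outputs that pass the test we prove only compactness and feasibility of the limits. Third, we do not know for which nonlinear problems the interior order is independent of the index.

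\begin{thebibliography}{99}\small
\bibitem{AC} G.~M. Aly and W.~C. Chan. Application of a modified quasilinearization technique to totally singular optimal control problems. \emph{Int. J. Control} 17, 1973.
\bibitem{BCP} K.~E. Brenan, S.~L. Campbell and L.~R. Petzold. \emph{Numerical Solution of Initial-Value Problems in Differential-Algebraic Equations}. SIAM, 1996.
\bibitem{Burman} E.~Burman. Stabilized finite element methods for nonsymmetric, noncoercive, and ill-posed problems. Part~I: Elliptic equations. \emph{SIAM J. Sci. Comput.} 35, 2013.
\bibitem{DMS} W.~Dahmen, H.~Monsuur and R.~Stevenson. Least squares solvers for ill-posed PDEs that are conditionally stable. arXiv:2207.07542.
\bibitem{EHN} H.~W. Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{HHMR} W.~W. Hager, H.~Hou, S.~Mohapatra and A.~V. Rao. Convergence rate for a Radau hp collocation method applied to constrained optimal control. arXiv:1605.02121.
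\bibitem{HLMRW} W.~W. Hager, J.~Liu, S.~Mohapatra, A.~V. Rao and X.-S. Wang. Convergence rate for a Gauss collocation method applied to constrained optimal control. arXiv:1607.02798.
\bibitem{HMnl} M.~Hanke and R.~M\"arz. A least-squares collocation method for nonlinear higher-index differential-algebraic equations. arXiv:1903.08916.
\bibitem{HM} M.~Hanke and R.~M\"arz. Questions concerning differential-algebraic operators: Toward a reliable direct numerical treatment of differential-algebraic equations. arXiv:1903.08919.
\bibitem{HMT} M.~Hanke, R.~M\"arz and C.~Tischendorf. Least-squares collocation for higher-index linear differential-algebraic equations: Estimating the instability threshold. \emph{Math. Comp.} 88, 2019.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem{Kang} W.~Kang. Rate of convergence for the Legendre pseudospectral optimal control of feedback linearizable systems. \emph{J. Control Theory Appl.} 8, 2010.
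\bibitem{LSTZ} Y.~Liu, C.-W. Shu, E.~Tadmor and M.~Zhang. Central discontinuous Galerkin methods on overlapping cells with a nonoscillatory hierarchical reconstruction. \emph{SIAM J. Numer. Anal.} 45, 2007.
\bibitem{CA} Method for solving singular optimal control problems via costate augmentation and direct collocation. arXiv:2612.46567.
\bibitem{N17} M.~P. Neuenhofen. High-order convergent finite-elements direct transcription method for constrained optimal control problems. arXiv preprint, December 2017.
\bibitem{NK} M.~P. Neuenhofen and E.~C. Kerrigan. Dynamic optimization with convergence guarantees. arXiv:1810.04059.
\bibitem{NieK} Y.~Nie and E.~C. Kerrigan. Solving dynamic optimization problems to a specified accuracy: An alternating approach using integrated residuals. \emph{IEEE Trans. Automat. Control}, 2022.
\bibitem{Nita} L.~Nita, E.~M.~G. Vila, M.~A. Zagorowska, E.~C. Kerrigan, Y.~Nie, I.~McInerney and P.~Falugi. Fast and accurate method for computing non-smooth solutions to constrained control problems. arXiv:2205.08613.
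\bibitem{NS} J.~A. Nitsche and A.~H. Schatz. Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.} 28, 1974.
\bibitem{Silverman} L.~M. Silverman. Inversion of multivariable linear systems. \emph{IEEE Trans. Automat. Control} 14, 1969.
\end{thebibliography}

\end{document}
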